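# Learning Rates for Exponential Convergence of Simplified Actor-Critic Laws Along a Bounded Regressor: All Rates or a Set of Zero Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simplified actor-critic laws of optimized backstepping apply two learning rates to one regressor and are used without persistent excitation. This article determines which sets can be the set of rates giving exponential convergence, from a fixed initial time, along a fixed bounded regressor of dimension at least two. They are exactly the positive half-line and its $F_\sigma$ subsets of zero logarithmic capacity. For unit regressors of speed at most $Q$, the second case is confined precisely to $(0,2Q)$ in dimension two, and is unrestricted in higher dimensions. For Gaussian networks of common width with bounded Lipschitz inputs, distinct collinear centres make exponential convergence independent of the rate, while three or more affinely independent centres allow every set above. Finally, exponential convergence of the critic law forces polynomial convergence of the actor, and an explicit example shows that the actor can be only polynomially convergent.

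**Keywords** Actor-critic architecture · optimized backstepping · persistent excitation · Lyapunov exponent · logarithmic capacity

## 1 Introduction

Optimized backstepping [1] attaches a critic and an actor to each subsystem of a strict-feedback plant. Wen et al. [2] simplified the weight laws in order to dispense with persistent excitation (PE). Wang, Wang and Wang [3] combined these laws with event triggering and fault tolerance. Their two learning rates are required to satisfy $\varepsilon_a>1/2$ and $\varepsilon_a>\varepsilon_c>\varepsilon_a/2$. It is natural to expect that two networks with the same regressor and comparable rates converge at comparable speeds.

Both laws reduce to the flow $\dot W=-\gamma\phi\phi^\top W$. For bounded $\phi$, uniform exponential stability of this flow is equivalent to PE [4], so it does not depend on $\gamma$. Without PE, Barabanov and Ortega [5] give conditions for asymptotic stability. Chitour et al. [6] determine worst decay rates over classes of PE signals, and show that a generalized excitation condition is sharp for the class it defines. In discrete time, Jeong et al. [7] prove convergence at every relaxation parameter in $(0,2)$ for certain Fourier regressors. These works do not describe how exponential convergence along one arbitrary regressor depends on $\gamma$.

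For general systems $\dot x=\mu A(t)x$, the dependence on $\mu$ is a problem of Zubov, and Karpuk [8] describes the largest Lyapunov exponent completely. That description allows arbitrary piecewise continuous $A$ and involves no capacity condition. Exceptional parameter sets are also familiar in spectral theory [9,10], and Gorodetski and Kleptsyn [11] exhibit matrix products whose upper exponent drops on a dense set. To my knowledge, three questions have not been addressed for the gradient flow: 1) Which sets of learning rates can give exponential convergence? 2) Does slow variation of the regressor, or the choice of network, remove the dependence on the rate? 3) If the critic converges exponentially, how fast must the actor converge?

The contributions are as follows. 1) The possible sets are characterized exactly. Necessity is a short subharmonicity argument of the type used in [9]. The main work is the converse, which gives, for example, a regressor that converges exponentially at precisely the rational rates. 2) The characterization is also obtained for unit regressors under any speed bound, with the sharp threshold $2Q$ in the plane. Collinear and affinely independent Gaussian centres are shown to behave in opposite ways. 3) Polynomial convergence of the actor is proved and is shown to be attained at the learning rates of [3].

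## 2 Preliminaries

### 2.1 Problem Formulation

Fix one backstepping step of [3]. Let $\phi(t)=E(\bar x_i(t),e_i(t))\in\mathbb R^m$, $m\ge2$, be its basis vector along a trajectory. The critic and actor weights obey

$$\dot W_c=-\varepsilon_c\phi\phi^\top W_c,\qquad \dot W_a=-\phi\phi^\top\big(\varepsilon_a(W_a-W_c)+\varepsilon_cW_c\big).\tag{1}$$

Let $\Phi_\gamma(t,t')$ be the transition matrix of $\dot W=-\gamma\phi\phi^\top W$, and put $\Phi_\gamma(t)=\Phi_\gamma(t,0)$. Subtracting the two laws gives

$$W_c=\Phi_{\varepsilon_c}W_c(0),\qquad W_a=W_c+\Phi_{\varepsilon_a}\big(W_a(0)-W_c(0)\big).\tag{2}$$

*Definition 1:* The **rate set** of a bounded measurable regressor is

$$G(\phi)=\Big\{\gamma>0:\ \limsup_{t\to\infty}t^{-1}\log\|\Phi_\gamma(t)\|<0\Big\}.$$

By (2), all solutions of (1) tend to zero exponentially if and only if $\varepsilon_c,\varepsilon_a\in G(\phi)$.

*Remark 1:* The decay constant for these weights in [3] contains the least eigenvalue of $\phi\phi^\top$, which is zero for $m\ge2$. It therefore gives no information on $G$. The present results concern the decay of (1), not optimality of the controller. In a closed loop $\phi$ may depend on the rates, and $G$ refers to the realized signal. Corollary 1 treats a loop in which there is no such dependence.

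The matrix $\Phi_\gamma(t,t')$, $t\ge t'$, is entire in $\gamma$ and is a contraction for $\operatorname{Re}\gamma\ge0$. If $|\phi|\le1$ and $\gamma\ge0$, then

$$\|\Phi_\gamma(t,t')^{-1}\|\le e^{\gamma(t-t')},\qquad \|\Phi_\gamma(t,t')-I\|\le\gamma(t-t').\tag{3}$$

Running the regressor backwards transposes the matrix. For $\gamma>0$, a solution of constant norm is constant and orthogonal to $\phi$. Hence, for continuous $\phi$, the matrix is a strict contraction on the span of the values of $\phi$ and is the identity on the orthogonal complement.

A set is **polar** if some subharmonic function, not identically $-\infty$ on a domain containing the set, equals $-\infty$ on it. For Borel sets this means zero logarithmic capacity. Polar sets have Hausdorff dimension zero, and they include all countable sets and some Cantor sets [12]. An $F_\sigma$ set is a countable union of closed sets.

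*Lemma 1:* Let $K\subset\mathbb R$ be nonempty, compact and polar. For each integer $n\ge1$ there is a monic polynomial $P$ of degree $N=N(n)\ge1$, with distinct roots $\lambda_j\in K$, such that

$$N=o(n),\qquad \max_K|P|\le(N+1)e^{-n},\qquad |P'(\lambda_j)|\ge e^{-n}.\tag{4}$$

*Proof:* Let $t_N$ be the least maximum modulus on $K$ of a monic polynomial of degree $N$. Szegő's theorem states that $t_N^{1/N}$ tends to the capacity of $K$ [9, Theorem 1.1], which is zero. The least $N$ with $t_N\le e^{-n}$ is therefore $o(n)$. Since $t_{N-1}>0$, the set $K$ has at least $N$ points.

Choose Fekete points, that is, $\lambda_j\in K$ maximizing $\prod_{j<k}|\lambda_j-\lambda_k|$. Their Lagrange basis polynomials are bounded by one on $K$, so $|P'(\lambda_j)|\ge t_{N-1}>e^{-n}$. Moreover, $P$ equals an extremal polynomial for $t_N$ minus its Lagrange interpolant, so $\max_K|P|\le(N+1)t_N$. ∎

The following condition is imposed only where stated.

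*Assumption 1:* The regressor is Lipschitz, with $|\phi|=1$ and $|\dot\phi|\le Q$, where $Q>0$.

**Objective:** Characterize the sets $G(\phi)$, with and without Assumption 1.

## 3 Main Results

### 3.1 Regressor Design

Fix an orthonormal basis $b_1,\dots,b_m$. A *path* is a regressor on a finite interval satisfying Assumption 1. It is denoted by its transition matrix, so later paths multiply on the left. A *rest* is a constant path.

*Definition 2:* A family of **gates** for a compact set $K\subset(0,\infty)$ is a sequence of paths $M_n$ starting at $b_2$, of duration $O(n)$, such that for every $\gamma>0$

$$\limsup_{n\to\infty}\frac{\log|M_n(\gamma)b_1|}{n}<0\ \ \text{if }\gamma\in K,\qquad \lim_{n\to\infty}\frac{\log|M_n(\gamma)b_1|}{n}=0\ \ \text{if }\gamma\notin K.\tag{5}$$

Steps 1 and 2 construct gates for $m=2$, Step 3 treats $m\ge3$, and Step 4 assembles them.

***Step 1: A planar pulse with a single zero.*** Write $\phi=(-\sin\theta,\cos\theta)^\top$ and $q=\dot\theta$. In the coordinates $\xi_1=(\cos\theta,\sin\theta)W$ and $\xi_2=\phi^\top W$, the flow is

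$$\dot\xi_1=q\xi_2,\qquad \dot\xi_2=-q\xi_1-\gamma\xi_2.\tag{6}$$

The argument $\psi$ of $\xi$ satisfies

$$\dot\psi=-q-\tfrac\gamma2\sin2\psi,\qquad \tfrac{d}{dt}\log|\xi|=-\gamma\sin^2\psi.\tag{7}$$

Thus the cone $|\psi|\le\pi/4$ is invariant when $\gamma\ge2Q$.

A *pulse* is a path with piecewise constant $q$ and $\int q\in\pi\mathbb Z$. Its matrix for (6),

$$M=\begin{pmatrix}A&B\\ Z&D\end{pmatrix},$$

equals $\pm\Phi_\gamma$ when $\theta$ starts in $\pi\mathbb Z$. We have $A(0)=\pm1$, and the invariant cone gives $A\ne0$ on $[2Q,\infty)$. Stretching time by a factor $\kappa$ replaces $M(\gamma)$ by $M(\kappa\gamma)$. Replacing $q$ by $-q$ changes only the signs of $B$ and $Z$.

For a rotation through an angle $\Theta$ at constant speed $|q|$, solving (6) gives

$$A(\gamma)=e^{-\Theta\cos\beta}\,\frac{\sin(\Theta\sin\beta+\beta)}{\sin\beta},\qquad \gamma=2|q|\cos\beta,\quad 0<\beta<\tfrac\pi2.\tag{8}$$

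*Lemma 2:* For every $s\in(0,2Q)$ there is a pulse with $\max|q|<Q$ such that the only zero of $A$ on $[0,\infty)$ is a simple zero at $s$.

*Proof:* By (8), the pulse with $q=Q$ and $\Theta=k\pi$ has exactly $k$ positive zeros, all simple. The largest is $s_k=2Q\cos\beta_k$, where $k\pi\sin\beta_k+\beta_k=\pi$, and $s_k\uparrow2Q$. The others lie below $s_{k-1}$, because $k\pi\sin\beta_{k-1}+\beta_{k-1}<2\pi$.

We prove the lemma for $s<s_k$ by induction on $k$, removing the $k-1$ smaller zeros one at a time. Let $z<s_{k-1}$ be a zero of the current pulse $M$, and let $\tilde M$ be the pulse that the induction hypothesis gives for $z$. Follow $M$ by a rest of length $\ell$ and then by $\tilde M$. The new upper-left entry is

$$\tilde AA+e^{-\gamma\ell}\tilde BZ.$$

The first term has a double zero at $z$. Also $\tilde B(z)Z(z)\ne0$, because both matrices are invertible. Choose the sign of $\tilde q$ so that the two terms have the same sign near $z$. A neighbourhood of $z$, independent of $\ell$, is then free of zeros.

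By (3), $|Z(\gamma)|=O(\gamma)$. So as $\ell\to\infty$ the second term tends to zero uniformly on $[0,2Q]$, and also locally uniformly on $\operatorname{Re}\gamma>0$. For large $\ell$ the other zeros move arbitrarily little and remain simple, and no new zero appears on $[0,\infty)$.

After $k-1$ removals, one zero remains, and it can be kept above $s$. Stretching time moves it to $s$ and makes $\max|q|<Q$. ∎

***Step 2: Prescribing many zeros.*** Widely separated pulses interact like the sites of a Jacobi matrix, as in the tight-binding approximation of spectral theory. A degree argument turns this analogy into exact interpolation.

*Lemma 3:* For every $s\in(0,2Q)$ there are $\delta>0$ and $C>1$ with the following property. Let $P$ be monic of degree $N\ge1$, with distinct roots $\lambda_j\in(s-\delta,s+\delta)$. Then some pulse of duration at most $C\big(N+\max_j\log^+(1/|P'(\lambda_j)|)\big)$ has an upper-left entry $p$ satisfying

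$$|p|\le C^N|P|\ \text{ on }(s-\delta,s+\delta),\qquad |p|\ge C^{-N}\min(1,|P|)\ \text{ on }(0,\infty).\tag{9}$$

*Proof:* Constants $C$ below are independent of $N$, $P$ and $\delta$. Take the pulse $M$ of Lemma 2, of duration $\tau$. The overall sign of $M$ is irrelevant, so assume $a=A'(s)>0$. Choose $R\le s/2$ such that, on the complex disc $|\gamma-s|\le R$,

$$B\ne0,\qquad |A(\gamma)-a(\gamma-s)|\le a|\gamma-s|/10.$$

*(a) The recurrence.* Concatenate the pulses $M_k(\gamma)=M((1+\sigma_k)\gamma)$, $k=1,\dots,N$, with intervening rests of lengths $\ell_k$. Put $w_k=e^{-s\ell_k}$, and let

$$(\sigma,w)\in\Omega=[-\eta,\eta]^N\times[0,\eta]^{N-1},$$

where $w_k=0$ is understood as a limit. Start from $\xi=(1,0)$, and let $p_k$ be the value of $\xi_1$ after pulse $k$. Eliminating $\xi_2$ gives $p_0=1$, $p_1=d_1=A_1$, and

$$p_{k+1}=d_{k+1}p_k-c_kp_{k-1},\tag{10}$$

$$d_{k+1}=A_{k+1}+w_k^{\gamma/s}\frac{B_{k+1}}{B_k}D_k,\qquad c_k=w_k^{\gamma/s}\frac{B_{k+1}}{B_k}\det M_k.$$

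For $h\in[0,1]$, deform these coefficients to

$$d_k^h=(1-h)a(\gamma-s+s\sigma_k)+hd_k,\qquad c_k^h=(1-h)w_k+hc_k,$$

and keep the name $p_k$ for the resulting solution of (10).

Fix $\eta\le R/s$, independent of $N$, so small that the speed bound holds and, on the disc,

$$|d_k^h-a(\gamma-s)|\le aR/8,\qquad |c_k^h|\le(aR)^2/16,\qquad |B_{k+1}/B_k-1|\le1/2.$$

Part (e) places one more requirement on $\eta$, also independent of $N$. At real points of the disc,

$$C^{-1}w_k^{3/2}\le c_k^h\le2w_k^{1/2}.\tag{11}$$

On the circle $|\gamma-s|=R$, induction in (10), using $1/8+1/12<1/4$, gives

$$|p_k/p_{k-1}-a(\gamma-s)|\le aR/4.\tag{12}$$

By the argument principle, $p_k$ has exactly $k$ zeros in the disc.

*(b) No solutions on the boundary.* Let $\delta\le R/2$, and let $\mu_1,\dots,\mu_{N-1}$ be the roots of $P'$. Define the continuous map

$$F^h:\Omega\to\mathbb R^{2N-1},\qquad F^h=\big((p_N(\lambda_j))_j,\ (p_{N-1}(\mu_j))_j\big).$$

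Suppose $F^h=0$. Then the zeros of $p_N$ and $p_{N-1}$ in the disc are exactly the $\lambda_j$ and the $\mu_j$, which are disjoint sets. If $w_k=0$, then by (10) each zero of $p_k$ is a zero of both $p_{N-1}$ and $p_N$. Hence all $w_k>0$.

For real $\gamma$, let $J(\gamma)$ be the symmetric tridiagonal matrix with diagonal $d_k^h$ and off-diagonal $\sqrt{c_k^h}$. Its leading minors are the $p_k$. By (12), it is positive definite at $s+R$ and negative definite at $s-R$. It is nonsingular for $\delta\le|\gamma-s|\le R$, so

$$J(s-\delta)<0<J(s+\delta).$$

Each $d_k^h$ therefore vanishes somewhere in $[s-\delta,s+\delta]$, and Cauchy's estimate gives $|d_k^h|\le C\delta$ on that interval. The $2\times2$ principal minors give $c_k^h(s+\delta)\le C\delta^2$, so $w_k\le C\delta^{4/3}$ by (11). With $w_0=0$, we also have

$$0.9\,as|\sigma_k|\le|d_k^h(s)|+Cw_{k-1}^{1/2}\le C\delta^{2/3}.$$

Thus, for small $\delta$ independent of $N$, no $F^h$ vanishes on $\partial\Omega$.

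*(c) Existence.* At $h=0$, the $a^{-k}p_k$ are the characteristic polynomials of the leading blocks of the Jacobi matrix with diagonal $s-s\sigma_k$ and off-diagonal $\sqrt{w_k}/a$. The classical inverse theorem (see [13]) states that two strictly interlacing sets of $N$ and $N-1$ real numbers are the spectra of a unique Jacobi matrix with positive off-diagonal and of its leading block of order $N-1$.

Apply it to the $\lambda_j$ and $\mu_j$. The resulting matrix is within $\delta$ of $sI$ in norm, so its parameters are interior to $\Omega$ for small $\delta$. They form the unique zero of $F^0$. Interpolation and Euclid's algorithm recover $(\sigma,w)$ smoothly from $F^0$ when all $w_k>0$, so this zero is nondegenerate. Hence $F^0$ has Brouwer degree $\pm1$, and by (b), $F^1$ has an interior zero. Use that zero from now on, and set $p=p_N$.

The functions $p_N/P$ and $Np_{N-1}/P'$ are holomorphic and zero-free in the disc. By (12) and the maximum principle, applied to them and to their reciprocals,

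$$C^{-N}\le|p_N/P|\le C^N,\qquad C^{-N}\le|Np_{N-1}/P'|\le C^N.\tag{13}$$

This proves (9) inside the disc.

*(d) Duration.* Let $\tilde p_k$ solve (10) with $\tilde p_0=0$ and $\tilde p_1=1$. Then

$$\tilde p_Np_{N-1}-p_N\tilde p_{N-1}=\prod_{k<N}c_k.$$

The ratio $p_N/\tilde p_N$ is the continued fraction $d_1-c_1/(d_2-c_2/\cdots)$. The induction for (12), run from the other end, places it within $aR/4$ of $a(\gamma-s)$ on the circle. Therefore

$$\frac2{3a}\le\left|\frac1{2\pi i}\oint\frac{\tilde p_N}{p_N}\,d\gamma\right|=\left|\sum_j\frac{\prod_kc_k(\lambda_j)}{p_{N-1}(\lambda_j)\,p_N'(\lambda_j)}\right|.$$

By (13), some $j$ has $\prod_kc_k(\lambda_j)\ge C^{-N}P'(\lambda_j)^2$. By (11), this product is at most $2^N\exp(-\frac s2\sum\ell_k)$. The duration is at most $2\tau N+\sum\ell_k$, and the claimed bound follows.

*(e) Real rates outside the disc.* On the compact set $\{\gamma\in[0,2Q]:|\gamma-s|\ge R\}$, we have $|A_k|\ge2\alpha$ for a fixed $\alpha>0$ and all small $\eta$. Suppose $|\xi_2|\le\alpha|\xi_1|$ before a pulse. By (3), the state $\xi^+$ after it satisfies

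$$|\xi_1^+|\ge\max(\alpha,1-4\tau\gamma)|\xi_1|,\qquad |\xi_2^+|\le(\alpha+2\tau\gamma)|\xi_1|.$$

Hence $|\xi_2^+/\xi_1^+|\le\alpha e^{\ell_*\gamma}$, where $\ell_*$ depends only on $\alpha$ and $\tau$. Require $\eta\le e^{-s\ell_*}$. Each rest then restores $|\xi_2|\le\alpha|\xi_1|$, so $|p|\ge\alpha^N$.

For $\gamma\ge2Q$, the invariant cone gives $|\dot\xi_1|\le|q||\xi_1|$, so $|p|\ge e^{-2Q\tau N}$. ∎

Now let $K\subset(s-\delta,s+\delta)$ be nonempty, compact and polar. Apply Lemma 3 to the polynomial of Lemma 1, and append a rest of length $n$. The resulting path $M_n$ has duration $O(n)$, and

$$|p|\le|M_nb_1|\le|p|+e^{-\gamma n}.$$

Since $N=o(n)$ and $|P(\gamma)|\ge\operatorname{dist}(\gamma,K)^N$, the bounds (4) and (9) give (5). Thus $K$ has gates.

***Step 3: Gates in higher dimensions.*** Fix any $\rho\in(0,\pi/4)$. For $j\ne2$, let $X_j$ be the path that rotates from $b_2$ towards $b_j$ by the angle $\rho$ and returns. It strictly contracts $\operatorname{span}(b_2,b_j)$ and fixes the orthogonal complement. In the basis $(b_2,-b_j)$, its generator has nonnegative off-diagonal entries that are not identically zero. Hence $b_j^\top X_jb_2\ne0$ for all $\gamma>0$.

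*Lemma 4:* If $m\ge3$, every nonempty compact polar set $K\subset(0,\infty)$ has gates that stay within angle $\rho$ of $b_2$.

*Proof:* Only large $n$ matter. Take $P$ from Lemma 1, and put $z=e^{-2\gamma}$, $z_j=e^{-2\lambda_j}$ and $\epsilon=e^{-\sqrt{Nn}}$. Then $\epsilon=e^{-o(n)}$, while $C^N\epsilon\to0$ for every fixed $C$. Let

$$f(z)=\sum_{k=0}^Nf_kz^k=\prod_j(z-z_j)+v(z),$$

where $v$ is a real polynomial of degree less than $N$ whose coefficients have $\ell^1$ norm $\|v\|_1\le1$.

Define a pulse $U$ in the plane $(b_1,b_2)$ on $N+1$ intervals of length two. Number them $k=0,\dots,N$ backwards from the end. On interval $k$, set $q=\epsilon f_k$ on the first half and $q=-\epsilon f_k$ on the second. For large $n$, its speed is below $Q$ and its angle is below $\rho$.

Expand (6) in powers of $q$. Only odd orders contribute to the lower-left entry, and order $l$ is bounded by $\|q\|_{L^1}^l/l!$ on $\operatorname{Re}\gamma>0$. Thus, on that half-plane,

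$$Z(\gamma)=\epsilon\,g(\gamma)f(z)+\mathcal E(\gamma),\qquad g(\gamma)=\frac{(1-e^{-\gamma})^2}{\gamma},\qquad |\mathcal E|\le C^N\epsilon^3.\tag{14}$$

As a function of $z$, $-\mathcal E/(\epsilon g)$ is holomorphic on $\{|z|<1,\ \operatorname{Re}z>0\}$ and real on $(0,1)$. Map $v$ to its interpolating polynomial at the $z_j$. Cauchy's formula for divided differences, on a fixed contour around $e^{-2K}$, bounds the $\ell^1$ norm of this interpolant by $C^N\epsilon^2$. Brouwer's theorem gives a fixed point, for which $Z(\lambda_j)=0$ for all $j$.

Since $|Z|\le1$ on the half-plane, division by Blaschke factors gives, for $\gamma>0$,

$$|Z(\gamma)|\le\prod_j\frac{|\gamma-\lambda_j|}{\gamma+\lambda_j}\le C^N|P(\gamma)|.$$

On $K$ this is at most $e^{-n+o(n)}$. For fixed $\gamma\notin K$, (14) gives

$$|Z(\gamma)|\ge\epsilon\Big(g(\gamma)\prod_j|z-z_j|-C^N\epsilon^2\Big)=e^{-o(n)}.$$

Set $M_n=X_1^{\,n}X_3U$. The $b_3$ component of $M_nb_1$ is $(b_3^\top X_3b_2)Z$. The remaining part lies in $\operatorname{span}(b_1,b_2)$ and is exponentially small in $n$. This proves (5). ∎

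***Step 4: Assembly.***

*Lemma 5:* If $K_1,K_2,\dots$ have gates, then some regressor satisfying Assumption 1 has rate set $S=\bigcup_iK_i$.

*Proof:* Let the gates $M_{i,n}$ have duration at most $\tau_in$, where the $\tau_i$ are positive integers. Let $L$ be a unit rest at $b_2$ if $m=2$, and let $L=X_m\cdots X_3$ otherwise. For each $\gamma>0$ there is $\nu>0$ with $\|L^k-b_1b_1^\top\|\le e^{-\nu k}$.

Run a gate, retrace it, and pad both ends. This gives a closed path at $b_2$,

$$H_{i,n}=L^{i\tau_in}\,M_{i,n}^\top M_{i,n}\,L^{i\tau_in}.$$

With $h_{i,n}=|M_{i,n}b_1|^2$, and using (3), we have

$$\|H_{i,n}-h_{i,n}b_1b_1^\top\|\le2e^{-\nu i\tau_in},\qquad h_{i,n}\ge e^{-2\gamma\tau_in}.\tag{15}$$

The purpose of retracing is to obtain this lower bound at every rate.

At stage $r=1,2,\dots$, run $H_{i,n_i(r)}$ for all $i$ with $n_i(r)=\lfloor r/(2^i\tau_i)\rfloor\ge1$. For large $r$, the stage has $O(\log r)$ blocks and duration comparable to $r$, so it ends at a time comparable to $r^2$.

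If $\gamma\in K_i$, then (5) and (15) bound the norm of each late stage by $e^{-cr}$. Since $\|\Phi_\gamma(t)\|$ is nonincreasing, $\gamma\in G$.

Let $\gamma\notin S$. The error in (15) is at most $h_{i,n}/4$ for all $n\ge1$ once $i$ is large. By (5), the same holds for each of the finitely many remaining $i$ once $n$ is large. Hence every block of every late stage preserves the cone

$$|W-(b_1^\top W)b_1|\le b_1^\top W,$$

and multiplies $b_1^\top W$ by at least $h_{i,n}/2$ on it. For each fixed $I$, the logarithmic loss in stage $r$ is at most

$$O(\log r)+\sum_{i\le I}\log\frac1{h_{i,n_i(r)}}+2\gamma r\sum_{i>I}2^{-i}=o(r)+2^{1-I}\gamma r.$$

As $I$ is arbitrary, the loss is $o(r)$. The early stages are invertible, so some solution has norm $e^{-o(r^2)}$ after stage $r$. Thus $\gamma\notin G$. ∎

### 3.2 Stability Analysis

***Step 1: Bounded regressors.*** The rate set is $F_\sigma$, since

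$$G=\bigcup_{k\ge1}\big\{\gamma\in[1/k,k]:\ \|\Phi_\gamma(t)\|\le ke^{-t/k}\text{ for all }t\ge0\big\}.$$

Suppose some $\gamma_1>0$ is not in $G$. Choose $t_k\to\infty$ such that $u_k(\gamma)=t_k^{-1}\log\|\Phi_\gamma(t_k)\|$ satisfies $u_k(\gamma_1)\ge-2^{-k}$. Each $u_k$ is nonpositive and subharmonic on $\operatorname{Re}\gamma>0$. Their sum is therefore subharmonic, finite at $\gamma_1$, and equal to $-\infty$ on $G$. Hence $G$ is polar.

***Step 2: Planar regressors under Assumption 1.*** Let $\gamma,\tilde\gamma\ge2Q$, with $\gamma\in G$. Let $\psi,\tilde\psi$ solve (7) at these rates, from a common initial value in $[-\pi/4,\pi/4]$. Both remain in that interval, so

$$\frac12\frac d{dt}(\psi-\tilde\psi)^2\le-\frac{2\gamma}\pi\psi^2+(\gamma+\tilde\gamma)|\psi\tilde\psi|.$$

Integration and the Cauchy–Schwarz inequality give $\int_0^t\psi^2\le C\int_0^t\tilde\psi^2$. By (7), the left side grows at least linearly. So every solution at rate $\tilde\gamma$ that starts in the cone decays exponentially. The cone spans the plane, hence $G\supset[2Q,\infty)$. Step 1 then forces $G=(0,\infty)$.

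**Theorem 1:** Let $m\ge2$ and $S\subset(0,\infty)$.

1. $S$ is the rate set of a bounded measurable regressor in $\mathbb R^m$ if and only if $S=(0,\infty)$ or $S$ is a polar $F_\sigma$ set.
2. For $m\ge3$, the same sets occur under Assumption 1, for every $Q>0$.
3. For $m=2$, the rate sets under Assumption 1 are exactly $(0,\infty)$ and the polar $F_\sigma$ subsets of $(0,2Q)$.

*Proof:* Necessity follows from the two steps above. A constant regressor gives $S=\emptyset$. A continuous periodic regressor whose values span $\mathbb R^m$ gives $S=(0,\infty)$.

Any other listed set is a countable union of nonempty compact polar sets. For $m\ge3$, apply Lemmas 4 and 5. For part 3, use compactness to split each piece into finitely many compact sets, each inside one interval of Lemma 3, and apply Lemma 5. For part 1 with $m=2$, let $Q$ depend on the piece. The computation of the rate set in Lemma 5 does not use the speed bound. ∎

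**Corollary 1:** In the first backstepping step of [3], where $e_1=x_1-y_r$, take the basis

$$E(x_1,e_1)=\big(-\sin(x_1-e_1),\ \cos(x_1-e_1)\big)^\top.\tag{16}$$

For every polar $F_\sigma$ set $S\subset(0,2Q)$ there is a reference $y_r$, possibly unbounded, with $|\dot y_r|\le Q$ and the following property. In any closed loop whose solutions exist for all $t\ge0$, the first-step critic and actor weights decay exponentially from all initial values if and only if $\varepsilon_c,\varepsilon_a\in S$.

*Proof:* Here $\theta=y_r$, whatever the plant, fault, trigger and rates. Apply Theorem 1(3) and (2). ∎

**Theorem 2:** Let $\phi(t)=E(z(t))$, where $E_j(z)=\exp(-|z-\zeta_j|^2/\omega^2)$ for $j=1,\dots,m$.

1. If the centres $\zeta_j$ are distinct and collinear, and $z$ is bounded and Lipschitz, then $G$ is empty or equals $(0,\infty)$.
2. If $m\ge3$ and the centres are affinely independent, then every set in Theorem 1(1) is the rate set for some prescribed bounded Lipschitz input $z$.

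*Proof:* For bounded $z$, the time change $dt'=|\phi|^2dt$ is bi-Lipschitz. It normalizes the regressor and preserves $G$, so we work with unit regressors.

(1) The regressor is proportional to $(k_je^{a_jy(t)})_j$, with $k_j>0$, distinct $a_j$, and a bounded Lipschitz scalar $y$. Let $o_l$ be the oscillation of $y$ on $[l,l+1]$, and suppose $\gamma\in G$.

The vector $v=\Phi_\gamma^{-\top}\phi(0)$ solves $\dot v=\gamma\phi\phi^\top v$, so its entries stay positive. Its angle $\chi$ with $\phi$ therefore satisfies $\cos\chi\ge\min_j\phi_j\ge c>0$. For a frozen regressor, $\tan\chi$ decays at rate $\gamma$. Gronwall's inequality thus gives

$$\tan\chi(t)\le e^{-\gamma(t-l)}\tan\chi(l)+Co_l,\qquad l\le t\le l+1.$$

Summation yields $\int_0^r\sin^2\chi\le C(1+\sum_{l<r}o_l)$ for integers $r$. On the other hand,

$$\|\Phi_\gamma(r)\|^{m-1}\ge\det\Phi_\gamma(r)\,\|\Phi_\gamma(r)^{-1}\|\ge e^{-\gamma r}|v(r)|=\exp\Big(-\gamma\int_0^r\sin^2\chi\Big).$$

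So $\sum_{l<r}o_l$ grows at least linearly. The $o_l$ are bounded, hence $o_l\ge c'>0$ on a set of positive lower density.

On each such interval the values of $\phi$ span $\mathbb R^m$, because distinct exponentials are linearly independent. The transition matrix at any fixed $\tilde\gamma>0$ is then a strict contraction. By the Arzelà–Ascoli theorem, this holds uniformly over these intervals. Therefore $\tilde\gamma\in G$.

(2) Take $b_2=(1,\dots,1)^\top/\sqrt m$ and a small $\rho$. The regressors of Lemmas 4 and 5 then stay in a compact part of the open positive orthant. So do the constant path and a periodic repetition of all the $X_j$. The map $z\mapsto(\log(E_j/E_1))_{j\ge2}$ is affine and onto $\mathbb R^{m-1}$. An affine right inverse lifts each of these regressors to a bounded Lipschitz input, and undoing the time change completes the proof. ∎

**Theorem 3:** Let $\phi$ be bounded and measurable, and let $\varepsilon_c\in G(\phi)$. For every $\varepsilon_a>0$ there is $c>0$ such that all solutions of (1) satisfy $|W_a(t)|=O(t^{-c})$.

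*Proof:* Rescale so that $|\phi|\le1$. By (3), for a sufficiently large fixed $\kappa>1$,

$$\|\Phi_{\varepsilon_c}(\kappa t,t)\|\le\|\Phi_{\varepsilon_c}(\kappa t)\|\,e^{\varepsilon_ct}\to0.$$

Apply the Schwarz–Pick lemma on the right half-plane to $\gamma\mapsto u^\top\Phi_\gamma(\kappa t,t)v$, for unit vectors $u,v$. It gives

$$\|\Phi_{\varepsilon_a}(\kappa t,t)\|\le\frac{|\varepsilon_a-\varepsilon_c|}{\varepsilon_a+\varepsilon_c}+o(1).$$

Multiply these bounds over the intervals $[\kappa^k,\kappa^{k+1}]$ and use (2). ∎

## 4 Example

The following closed-form example uses the rates $\varepsilon_c=15$ and $\varepsilon_a=18$ of [3], with the basis (16). Let $y_r$ move back and forth between $0$ and $\Theta=4\pi/(3\sqrt3)$ at speed $15$, resting for time $2^k$ before the $k$th move. Both $y_r$ and $\dot y_r$ are bounded.

Group each move with half of each adjacent rest. In the coordinates (6), the $k$th group has matrix

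$$A(\gamma)\operatorname{diag}(1,0)+O(e^{-\gamma2^{k-1}}),$$

with $A$ given by (8). It ends at a time comparable to $2^k$.

At $\gamma=15$, we have $\beta=\pi/3$ and $\Theta\sin\beta+\beta=\pi$. Hence $A=0$, and the critic decays exponentially.

At $\gamma=18$, we have $\cos\beta=3/5$ and $A\approx0.0808$. The errors are summable and each factor is invertible, so the product of the first $k$ groups, divided by $A^k$, converges to a matrix of rank one. By (2), for every initial difference $W_a(0)-W_c(0)$ outside one line,

$$|W_a(t)|\asymp t^{-c},\qquad c=-\log_2A(18)\approx3.63.$$

Thus the polynomial conclusion of Theorem 3 cannot be replaced by any faster type of decay. The simulation in [3] starts from $W_a(0)=W_c(0)$. By (2), $\varepsilon_a$ then has no effect, so this separation cannot appear there.

## 5 Conclusion

Along a fixed bounded regressor, the simplified actor-critic laws converge exponentially either at all learning rates or only on a polar $F_\sigma$ set of rates, and every such set occurs. An exponentially convergent critic law guarantees only polynomial convergence of the actor in general. Exponential convergence does transfer from one rate to all others in two cases. One is a planar unit regressor, when that rate is at least twice its speed bound. The other is a Gaussian network of common width with distinct collinear centres and a bounded Lipschitz input. Gaussian networks whose centres are neither collinear nor affinely independent are not classified here.
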